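# THE COST OF EQUIVARIANCE FOR CORRELATED SOURCES: A PEIERLS INSTABILITY IN NOISY LINEAR REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Translation equivariance has a known exact cost in a paired Gaussian model, where each vertex predicts its antipode from a local observation and a shared noisy linear representation. That result assumes white inputs, and correlation can reverse the ranking of the codes behind it. We study stationary correlated inputs, optimizing over all fixed linear encoders and measurable decoders, with width and energy proportional to the number of vertices. On long cycles, for a positive $C^1$ spectrum with negative derivative on $(0,\pi)$ and any width fraction other than one half, the cost per vertex stays positive exactly when more channels would help the best equivariant encoder. This holds at every local-noise variance $\sigma^2$. For the same spectra, when the width limit binds in the problem without local observations, the cost is $\exp\{-(2/\Lambda+o(1))\sigma^2\}$ as $\sigma\to\infty$, with an explicit constant $\Lambda$. On tori of dimension at least two, with a binding width limit and a convex, positively curved passband, the cost per vertex instead tends to zero once $\sigma$ exceeds a finite threshold. The proofs reduce encoder design to a stability problem for a Fermi sea.

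## 1 INTRODUCTION

Symmetry can be expensive when predictors share a narrow representation and also hold local features. Anonymous (2026) made this precise in a paired Gaussian model. For white inputs and fewer than $n/2$ channels, the best linear encoder serves a few selected pairs and strictly beats every translation-equivariant linear encoder. That paper also reports a control in which source correlation reverses the ranking of the two codes. It does not identify optimal encoders for correlated inputs.

The control suggests that the cost might come from ties. A flat spectrum makes all subspaces equally informative, so an arbitrarily weak local feature can decide among them. A decreasing spectrum removes the ties and favors an ideal low-pass filter, which is equivariant. One might expect this filter to remain optimal when local features are weak. We show that the answer depends on dimension.

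**A lower bound on cycles.** Suppose the spectrum has negative derivative on $(0,\pi)$ and the width fraction is not one half. Equivariance has a nonvanishing cost per vertex if and only if the width limit constrains the equivariant optimum (Theorem 2). The improving encoder deliberately aliases frequencies at the edge of the passband. One covered example has neighbor correlation $0.9$ and the budget ratios of the earlier paper's principal experiment.

**The sharp exponent.** For white inputs the gap decays as $\sigma^{-2}$. For the spectra above, under a binding width limit, it decays exponentially in $\sigma^2$. We determine the exponent by matching the aliasing construction with a converse for all linear encoders. The converse also identifies the spatial frequency at which optimal solutions break the symmetry (Theorem 3).

**Zero cost in higher dimension.** The lower bound does not extend to tori with convex, positively curved passbands. There the equivariant filter is asymptotically optimal above a finite noise level, even though the width limit binds (Theorem 6). Some of these same sources have a positive cost when local observations are exact.

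## 2 Related work

**Symmetry under a rank budget.** The closest work is Anonymous (2026), which supplies the model and solves its white case below half width. The model specializes Gaussian linear computation broadcast, for which Tan & Jafar (2026) give an alternating algorithm with stationarity guarantees. Chlon & Chlon (2026) compute the price of symmetry when a rank budget cuts through an irreducible block. Real irreducible blocks of a translation group have dimension at most two, so that effect is bounded in total. The gap in Theorem 2 is proportional to $n$.

**Water-filling and aliasing.** Without local observations, the optimal encoder performs water-filling on the leading eigenvectors (Schizas et al., 2007). For sub-Nyquist sampling, optimal prefilters suppress aliasing (Kipnis et al., 2016). We ask whether these solutions are stable when each receiver has a private observation.

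**Stability of a Fermi sea.** The mechanism is borrowed from physics. Peierls (1955) observed that a one-dimensional band lowers its energy through a modulation joining its two Fermi points. Kennedy & Lieb (1987) proved dimerization at half filling, and Benfatto et al. (1998) constructed periodic stationary points at rational fillings. Gontier et al. (2019) bounded a related Hartree–Fock energy gain by an exponentially small quantity.

Our converse adapts the method of Frank et al. (2013), who proved a positive-density Lieb–Thirring inequality in dimensions at least two and explained its failure in dimension one. We use their separation of diagonal and off-diagonal blocks, and an argument of Rumin (2011) for the diagonal blocks. The additional work is the reduction from encoder design, the joint treatment of rank and energy, a cutoff that retains the sharp logarithmic constant, and an estimate for nonspherical passbands.

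## 3 Limiting risk and the cost of equivariance on cycles

**Model.** The vertices are $\mathbb Z_L^d$, with $4\mid L$ and $n=L^d$. The case $d=1$ is the cycle. The partner of $v$ is $\bar v=v+(L/2,\dots,L/2)$, and $(Jx)_v=x_{\bar v}$. The Fourier vectors $f_k(v)=n^{-1/2}e^{ik\cdot v}$, for $k\in(2\pi/L)\mathbb Z^d$ modulo $2\pi$, satisfy $Jf_k=\epsilon_kf_k$. We call $\epsilon_k\in\{\pm1\}$ the parity of $k$. Hats denote the unitary Fourier transform.

Fix a positive, even, continuous spectrum $S$ on the frequency torus, and define $\Sigma f_k=S(k)f_k$. Frequency integrals and measures $|\cdot|$ use the uniform probability measure, and $\int S=1$. Take independent

$$x\sim\mathcal N(0,\Sigma),\qquad \zeta\sim\mathcal N(0,\sigma^2I_n),\qquad \eta\sim\mathcal N(0,\nu I_r),$$

with $0\le\sigma<\infty$ and $\nu>0$. Receiver $v$ predicts $x_{\bar v}$ from $u_v=x_v+\zeta_v$ and $z=Bx+\eta$. The encoder $B\in\mathbb R^{r\times n}$ is fixed and obeys $\mathbb E\|Bx\|^2\le P$. The budgets are

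$$r=\lfloor\rho n\rfloor,\qquad P=p\nu n,\qquad 0<\rho<1,\quad p>0. \tag{1}$$

Let $D_{\rm free}$ be the least total squared error over all such encoders and all measurable decoders. Let $D_{\rm inv}$ be the same minimum when $B^\top B$ commutes with translations. This condition is equivalent to equivariance with an orthogonal latent action (Anonymous, 2026, Appendix A.4). We study

$$c_n=(D_{\rm inv}-D_{\rm free})/n$$

as $n\to\infty$ with $S,\rho,p,\sigma$ fixed.

**Local weights as variables.** Put $G=\nu^{-1}\Sigma^{1/2}B^\top B\Sigma^{1/2}$ and $Q=G(I+G)^{-1}$. The feasible $Q$ are exactly the real symmetric matrices with

$$0\preceq Q\prec I,\qquad \operatorname{rank}Q\le r,\qquad \operatorname{tr}Q(I-Q)^{-1}\le pn.$$

The encoder is equivariant exactly when $Q$ is diagonal in the Fourier basis.

**Lemma 1 (Variational risk).** *The Bayes risk of $B$ is $\min_{t\in\mathbb R^n}\mathcal L(t,Q)$, where*

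$$\mathcal L(t,Q)=\sigma^2\|t\|^2+\operatorname{tr}H_t(I-Q),\qquad H_t=\Sigma^{1/2}(J-\operatorname{diag}t)^2\Sigma^{1/2}. \tag{2}$$

*The minimizing $t_v$ is the coefficient of $u_v$ in the Bayes decoder. For an equivariant encoder it is independent of $v$ and lies in $[-1,1]$.*

*Proof.* The covariance of $x$ given $z$ is $K=\Sigma^{1/2}(I-Q)\Sigma^{1/2}\succ0$. Conditioning further on $u_v$ gives risk

$$K_{\bar v\bar v}-\frac{K_{v\bar v}^2}{\sigma^2+K_{vv}}=\min_{t_v}\big[K_{\bar v\bar v}-2t_vK_{v\bar v}+t_v^2(K_{vv}+\sigma^2)\big],$$

with minimizer $t_v=K_{v\bar v}/(\sigma^2+K_{vv})$. Summing gives (2). If $K$ commutes with translations, then $t_v$ is constant and $|K_{v\bar v}|\le K_{vv}$. □

For an equivariant encoder, write $s_\pm(k)$ for the eigenvalues of $G$ on the two parities. For scalar $t\in[-1,1]$, the continuum version of (2) is

$$\ell(t,s)=\sigma^2t^2+\frac12\sum_\pm\int\frac{\lambda_\pm}{1+s_\pm},\qquad \lambda_\pm=(1\mp t)^2S. \tag{3}$$

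Let $\mathcal R(\rho)$ be its minimum over $t$ and $s_\pm\ge0$, subject to $\frac12\sum_\pm\int s_\pm\le p$ and $\frac12\sum_\pm|\{s_\pm>0\}|\le\rho$. Thus $\mathcal R(\rho)>\mathcal R(1)$ means that more channels would help at the same energy.

**Theorem 2 (When equivariance costs on a cycle).** *Let $d=1$, $S\in C^1$, and $S'<0$ on $(0,\pi)$. For every $\sigma\ge0$ and $\rho\ne1/2$, we have $D_{\rm inv}/n\to\mathcal R(\rho)$, and*

$$\liminf_n c_n>0\ \text{ if }\mathcal R(\rho)>\mathcal R(1),\qquad c_n\to0\ \text{ if }\mathcal R(\rho)=\mathcal R(1).$$

*The first case holds for every $\sigma\ge0$ whenever*

$$\rho<\tfrac12\quad\text{and}\quad p/\rho>\sqrt{S(0)/S(2\pi\rho)}-1. \tag{4}$$

For example, take $S(k)=0.19/(1.81-1.8\cos k)$, the autoregressive spectrum with correlation $0.9$. At $\rho=1/4$ and $p/\rho=16$, condition (4) reads $16>\sqrt{181}-1$, which holds. Equivariance therefore has a positive cost on long cycles, although the pair code need not be the code that exploits it.

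The improvement comes from the band edges $\pm k_0$. Modulating the local weights with amplitude $h$ at frequency $2k_0$ costs order $h^2$ per vertex. It also couples the retained mode $k_0-y$ to the discarded mode $-k_0-y$, whose variance is smaller by only order $y$. Rotating the first mode toward the second preserves rank and energy and gains order $h^2/y$. Integrating over $y$ gives $h^2\log(1/h)$, which wins for small $h$.

**Weak local observations.** In any dimension, say that *the width limit binds* if $S\in C^1$ and there is a level $E$ such that

$$\Omega=\{S>E\}\text{ has measure }\rho,\qquad \nabla S\ne0\text{ on }\{S=E\},\qquad p>\int_\Omega\big(\sqrt{S/E}-1\big). \tag{B}$$

The last condition says that unconstrained water-filling would use frequencies outside the passband $\Omega$. Define $\theta\in(0,\sqrt E)$, $\kappa$, and $\mathcal R_0$ by

$$\int_\Omega\big(\sqrt S/\theta-1\big)=p,\qquad \kappa=1-\theta/\sqrt E,\qquad \mathcal R_0=\int_\Omega\theta\sqrt S+\int_{\Omega^c}S. \tag{5}$$

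The equivariant filter $s_\pm=(\sqrt S/\theta-1)\mathbf 1_\Omega$ attains limiting risk $\mathcal R_0$ without using local observations. Its matrix $Q$ has a jump of size $\kappa$ at the edge of $\Omega$.

**Theorem 3 (Sharp exponent and optimal modulation).** *Let $d=1$, $S\in C^1$, and $S'<0$ on $(0,\pi)$, and assume (B). Put $m=2$ if $\rho=1/2$ and $m=1$ otherwise. Set*

$$\Lambda=\frac{m\kappa E^2}{\pi|S'(\pi\rho)|}.$$

*As $\sigma\to\infty$, both $\liminf_nc_n$ and $\limsup_nc_n$ have the form*

$$\exp\{-(2/\Lambda+o(1))\sigma^2\}. \tag{6}$$

*For any choice of optimal unrestricted encoders and any $\gamma>0$, their local weights satisfy*

$$\lim_{\sigma\to\infty}\limsup_{n\to\infty}\frac1{\|t\|^2}\sum_{\operatorname{dist}(\omega,\{\pm2\pi\rho\})>\gamma}|\hat t(\omega)|^2=0. \tag{7}$$

The selected wavelength is $1/\rho\approx n/r$, the number of vertices per channel. When $1/\rho$ is an integer, the modes mixed by the construction are asymptotically those that subsampling at that stride would identify.

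## 4 From cycles to higher-dimensional tori

The upper bound in (6) must exclude every improvement, including nonperiodic ones. One inequality does this in all dimensions. For $0<\Delta<1$, put

$$w(k)=\max\{|S(k)-E|,\Delta\},\qquad \chi_\Delta(\omega)=\int_{k\in\Omega,\ k+\omega\notin\Omega}\frac{S(k)S(k+\omega)}{w(k)+w(k+\omega)}. \tag{8}$$

This is a cutoff version of the classical Lindhard response function.

**Proposition 4 (A converse for all linear encoders).** *Assume (B). For each $\delta\in(0,1)$ there is a constant $C_\delta$, independent of $\sigma,\Delta,n$, such that for every fixed $\Delta$,*

$$\mathcal L(t,Q)\ge n\mathcal R_0+\sum_\omega\big[\sigma^2-C_\delta-4(1+\delta)\kappa\chi_\Delta(\omega)\big]|\hat t(\omega)|^2-C_\delta n\Delta^2-o(n). \tag{9}$$

*The remainder is uniform over $t\in\mathbb R^n$ and feasible $Q$.*

For $d\ge2$, call $\Omega$ *curved* if its closure is a convex body inside $(-\pi,\pi)^d$ whose boundary is $C^2$ with positive principal curvatures.

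**Lemma 5 (Response at the band edge).** *Under the hypotheses of Theorem 3, for each $\delta\in(0,1)$,*

$$4\kappa\chi_\Delta(\omega)\le C_\delta+(1+\delta)\Lambda\log_+\frac1{\max\{\Delta,\operatorname{dist}(\omega,\{\pm2\pi\rho\})\}}. \tag{10}$$

*If $d\ge2$, (B) holds, and $\Omega$ is curved, then $\sup_{\Delta,\omega}\chi_\Delta(\omega)<\infty$.*

On a cycle, a single shift carries one entire band edge onto the other. A curved boundary has only limited contact with its translates, and this removes the logarithm.

**Theorem 6 (Zero limiting cost on tori).** *Let $d\ge2$, assume (B), and let $\Omega$ be curved. There is a finite $\sigma_0$ such that, for every $\sigma\ge\sigma_0$,*

$$D_{\rm free}/n\to\mathcal R_0,\qquad D_{\rm inv}/n\to\mathcal R_0.$$

*In every dimension $d\ge2$, some instances satisfying these hypotheses also have $\liminf_nc_n>0$ at $\sigma=0$.*

The hypotheses hold for the Markov field spectrum $S\propto(a+\sum_i(2-2\cos k_i))^{-1}$, with $a>0$, when $\rho$ is small and $p$ satisfies (B). Indeed, the denominator has positive definite Hessian on $(-\pi/2,\pi/2)^d$. Gram averaging does not prove the theorem, since averaging can violate the rank constraint.

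## 5 DISCUSSION AND LIMITATIONS

The cost found for white inputs is not an artifact of spectral ties. For the decreasing spectra considered here it persists on cycles, and Theorem 3 determines its exponential rate as local features weaken. Theorem 6 shows that such a lower bound cannot hold on all tori.

These results concern fixed linear encoders, Gaussian laws, antipodal demands, and one local observation per receiver. All are large-$n$ statements, so none gives the optimum for the earlier 32-vertex control. Theorem 2 excludes $\rho=1/2$, where the white-source gap also closes. We do not determine the prefactor in (6) or the least admissible $\sigma_0$. Passbands with flat sides and Boolean cubes are not covered.

## A Complete proofs

Positive constants $c,C,C_\delta$ may change between lines. They never depend on $n,\sigma,\Delta$.

We repeatedly use the following trimming step. An excess of $o(n)$ in rank or energy can be removed by deleting $o(n)$ eigenvalues of $G$ and scaling the rest by $1-o(1)$. For equivariant encoders, delete conjugate frequencies together. When the entries of $t$ are bounded, this changes $\mathcal L$ by $o(n)$. In particular, sampling the filter in (5) on the frequency grid gives, under (B),

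$$D_{\rm inv}\le n\mathcal R_0+o(n). \tag{11}$$

### A.1 The equivariant limit

**Lemma 7.** *Let $d=1$, $S\in C^1$, $S'<0$ on $(0,\pi)$, and $0<\rho\le1$. Then $D_{\rm inv}/n\to\mathcal R(\rho)$. The minimum $\mathcal R(\rho)$ is attained at some $t_0$ and a full-energy profile*

$$s_\pm=\big(\sqrt{\lambda_\pm}/\theta-1\big)\mathbf 1\{\lambda_\pm>b\},\qquad b\ge\theta^2>0. \tag{12}$$

*If $b>\theta^2$, the support constraint is tight. If $b=\theta^2$, then $\mathcal R(\rho)=\mathcal R(1)$.*

*Proof.* Fix $t$. First take $b=\theta^2$ and choose $\theta$ to exhaust the energy. If the support is too large, increase $b$ until its constraint is tight. This is possible because level sets of $S$ are null. Then decrease $\theta$ to restore the energy.

With $\mu=(\sqrt b-\theta)^2$, the resulting profile minimizes

$$\frac{\lambda}{1+s}+\theta^2s+\mu\mathbf 1\{s>0\}$$

pointwise. Each constraint with a nonzero multiplier is tight, so the profile is optimal for this $t$. The optimal value is Lipschitz in $t\in[-1,1]$, and hence has a minimizer $t_0$.

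Suppose $b=\theta^2$. For fixed $s$, the quadratic $\ell(\cdot,s)$ has its unconstrained minimum in $(-1,1)$, so $\partial_t\ell(t_0,s)=0$. Also $\lambda_\pm/(1+s_\pm)^2\le\theta^2$, with equality where $s_\pm>0$. The function $(1\mp t)^2/(1+s)$ is jointly convex. Its tangent-plane inequality gives

$$\ell(t',s')\ge\ell(t_0,s)-\theta^2\Big(\tfrac12\sum_\pm\int s'_\pm-p\Big).$$

Thus $(t_0,s)$ remains optimal without the support constraint.

Finally, extend any finite equivariant profile as a constant on cells of length $4\pi/n$, separately for each parity. The extension is feasible, and uniform continuity of $S$ changes the normalized objective by $o(1)$. Conversely, sample (12) on the grid and trim. These two comparisons prove convergence. □

### A.2 Aliasing the band edge

**Lemma 8.** *Under the spectral hypotheses of Lemma 7, fix $t_0\in[-1,1]$ and a feasible profile (12) with $b>\theta^2$. Suppose one parity $\epsilon$ has support $(-k_0,k_0)$ with $0<k_0<\pi$. Put $m=2$ if $k_0=\pi/2$ and $m=1$ otherwise, and set*

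$$\kappa=1-\theta/\sqrt b,\qquad \Lambda_\epsilon=\frac{m\kappa S(k_0)^2}{2\pi|S'(k_0)|}.$$

*For each $\delta\in(0,1)$ and all sufficiently small $h>0$,*

$$\limsup_n\frac{D_{\rm free}}n\le\ell(t_0,s)+h^2\big[\sigma^2+C_\delta-(1-\delta)\Lambda_\epsilon\log(1/h)\big]. \tag{13}$$

*For the fixed profile, $C_\delta$ and the range of $h$ do not depend on $\sigma$. If $t_0=0$, then $\Lambda_\epsilon$ may be replaced by $2\Lambda_\epsilon$.*

*Proof.* Let $Q_0=\sum_kq_kf_kf_k^*$ be the sampled profile, with $q=s/(1+s)$. Choose $\omega_n\in(4\pi/n)\mathbb Z$ tending to $2k_0$, taking $\omega_n=\pi$ if $m=2$. Define

$$\phi_v=\sqrt{2/m}\,\cos(\omega_nv),\qquad \Phi=\operatorname{diag}\phi,\qquad t=t_0\mathbf 1+h\phi.$$

For large $n$ we have $\sum_v\phi_v=0$, $\|\phi\|^2=n$, and $\Phi J=J\Phi$. Therefore

$$H_t=H_{t_0\mathbf 1}-2hV+h^2\Sigma^{1/2}\Phi^2\Sigma^{1/2},\qquad V=\Sigma^{1/2}(J-t_0I)\Phi\Sigma^{1/2}.$$

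The matrix $V$ has zero Fourier diagonal. For any $0\preceq Q\preceq I$,

$$\mathcal L(t,Q)-\mathcal L(t_0\mathbf 1,Q_0)\le nh^2(\sigma^2+1+o(1))+\operatorname{tr}H_{t_0\mathbf 1}(Q_0-Q)+2h\operatorname{tr}VQ. \tag{14}$$

Fix a small $a>0$ and a large $M$. For each $k$ of parity $\epsilon$ with $y=k_0-k\in[Mh,a]$, let $l=k-\omega_n$. For large $n$, the mode $l$ has the same parity and is unused. In $Q_0$, replace $f_k$ by

$$\cos\alpha_k\,f_k+\sin\alpha_k\,f_l,$$

and replace $f_{-k}$ by its conjugate. All the mode pairs involved are disjoint. The resulting $Q$ is therefore real and has the same eigenvalues as $Q_0$.

Write $\lambda_k=(\epsilon-t_0)^2S(k)$. The relevant matrix entry is

$$V_{kl}=(\epsilon-t_0)\sqrt{mS(k)S(l)/2}.$$

Choose $\sin\alpha_k=-2hV_{kl}/(\lambda_k-\lambda_l)$ with $\cos\alpha_k>0$. This is possible for large $M$ and $n$, since the right side has absolute value at most $C/M$. Each rotation contributes to the last two terms of (14) exactly

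$$q_k\big[(\lambda_k-\lambda_l)\sin^2\alpha_k+4hV_{kl}\sin\alpha_k\cos\alpha_k\big]=-2mh^2q_k(2\cos\alpha_k-1)\frac{S(k)S(l)}{S(k)-S(l)}.$$

As $n\to\infty$, the denominator tends to $S(k_0-y)-S(k_0+y)$. As $y\downarrow0$, this is $(2|S'(k_0)|+o(1))y$, and $q_k\to\kappa$. For suitable $a$ and $M$, depending on $\delta$, each contribution is thus at most

$$-(1-\delta)\frac{mh^2\kappa S(k_0)^2}{|S'(k_0)|\,y}.$$

Including conjugates, the rotations have density $n/(2\pi)$ per unit $y$. Summing over $[Mh,a]$ and trimming proves (13). If $t_0=0$, both parities have the same edge and can be rotated using the same $\phi$, which doubles the gain. □

### A.3 Proof of Theorem 2

Take the minimizer in Lemma 7 and suppose $b>\theta^2$. The two supports are centered intervals whose measures sum to $2\rho\notin\{0,1,2\}$. At least one therefore has an edge in $(0,\pi)$. Lemma 8 with small $h$ gives $\liminf_nc_n>0$. By Lemma 7, this covers every case with $\mathcal R(\rho)>\mathcal R(1)$.

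For the other direction, write

$$\mathcal L=\sigma^2\|t\|^2+\sum_va_v^\top(I+G)^{-1}a_v,\qquad a_v=\Sigma^{1/2}(e_{\bar v}-t_ve_v).$$

This is jointly convex in $(t,G)$ and unchanged by simultaneous translations. Averaging preserves energy, so $D_{\rm free}$ is at least the equivariant optimum with $n$ channels. Hence $\liminf_nD_{\rm free}/n\ge\mathcal R(1)$. If $\mathcal R(\rho)=\mathcal R(1)$, then $c_n\to0$.

Finally, assume (4) and suppose $b=\theta^2$. The parity with factor $(1+|t_0|)^2$ has support of measure at most $2\rho<1$. Thus $\theta^2\ge(1+|t_0|)^2S(2\pi\rho)$. Both profiles are then bounded by $\sqrt{S(0)/S(2\pi\rho)}-1$. Since they use full energy, this contradicts (4). So $b>\theta^2$ and $\liminf_nc_n>0$, which also rules out $\mathcal R(\rho)=\mathcal R(1)$. □

### A.4 Proof of Proposition 4

**Removing the constraints.** Put

$$\tau=t+Jt,\qquad V=-\Sigma^{1/2}(\operatorname{diag}\tau)J\Sigma^{1/2}.$$

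Then $|\hat\tau(\omega)|\le2|\hat t(\omega)|$. Dropping the positive term containing $(\operatorname{diag}t)^2$ gives $H_t\succeq\Sigma+V$.

Let $\mu=(\sqrt E-\theta)^2$. Define $F(\lambda)=(\sqrt\lambda-\theta)^2-\mu$ for $\lambda\ge E$, and $F(\lambda)=0$ otherwise. This function is nonnegative and convex. Maximizing over $q$ shows that

$$\lambda q\le\theta^2\frac q{1-q}+\mu+F(\lambda)\qquad(\lambda\in\mathbb R,\ 0\le q<1).$$

Apply this to each nonzero eigenvalue of $Q$, with $\lambda$ the corresponding diagonal entry of $\Sigma+V$ in an eigenbasis of $Q$. Jensen's inequality for those diagonal entries yields

$$\mathcal L(t,Q)\ge\sigma^2\|t\|^2+\operatorname{tr}(\Sigma+V)-n(\theta^2p+\mu\rho)-\operatorname{tr}F(\Sigma+V). \tag{15}$$

Write $F(\lambda)=F_0(\lambda)+\kappa(\lambda-E)_+$. The derivative $F_0'(\lambda)=(\theta/\sqrt E-\theta/\sqrt\lambda)\mathbf 1\{\lambda>E\}$ is Lipschitz. Hence

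$$F_0(a)\le F_0(b)+F_0'(b)(a-b)+C(a-b)^2.$$

Sum this over eigenvalues $a$ of $\Sigma+V$ and $b$ of $\Sigma$, weighted by squared eigenvector overlaps. Since $\|V\|_F\le C\|\tau\|$, we obtain

$$\operatorname{tr}F_0(\Sigma+V)\le\operatorname{tr}F_0(\Sigma)+\operatorname{tr}F_0'(\Sigma)V+C\|\tau\|^2. \tag{16}$$

**The band-edge term.** Let $\Pi$ and $\Pi'$ project onto the eigenvalues above $E$ of $\Sigma$ and $\Sigma+V$, respectively. With $X=\Pi'-\Pi$,

$$\operatorname{tr}(\Sigma+V-E)_+-\operatorname{tr}(\Sigma-E)_+-\operatorname{tr}\Pi V=\operatorname{tr}X(\Sigma-E)+\operatorname{tr}XV. \tag{17}$$

Set

$$Y_+=(I-\Pi)\Pi'(I-\Pi),\qquad Y_-=\Pi(I-\Pi')\Pi,\qquad Y=Y_++Y_-.$$

Then $0\preceq Y\preceq I$. Relative to $\Pi$, the diagonal blocks of $X$ form $Y_+-Y_-$, and those of $X^2$ form $Y$. In the Fourier basis, therefore,

$$\mathcal K:=\sum_kw(k)Y_{kk}\ge\sum_{k\in\Omega,\ l\notin\Omega}(w(k)+w(l))|X_{kl}|^2. \tag{18}$$

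Because $\nabla S\ne0$ on $\{S=E\}$, the set $\{|S-E|\le\gamma\}$ has measure at most $C\gamma$. For fixed $\Delta$ and large $n$, uniform continuity then gives

$$\#\{k:w(k)\le\gamma\}\le Cn\gamma\qquad\text{for all }\gamma>0. \tag{19}$$

The count is zero when $\gamma<\Delta$. Consequently,

$$\operatorname{tr}X(\Sigma-E)=-\sum_k|S(k)-E|\,Y_{kk}\le-\mathcal K+Cn\Delta^2. \tag{20}$$

**Off-diagonal blocks.** We have $|V_{kl}|^2=S(k)S(l)|\hat\tau(l-k)|^2/n$. By (18) and Young's inequality, the contribution of these blocks to $\operatorname{tr}XV$ is at most

$$\frac{\mathcal K}{1+\delta}+(1+\delta)\sum_\omega\big(\chi_\Delta(\omega)+1\big)|\hat\tau(\omega)|^2 \tag{21}$$

for large $n$. Here the Riemann sums for (8) converge uniformly in $\omega$. Indeed, for fixed $\Delta$, the integrands are bounded and equicontinuous away from two translates of the null set $\partial\Omega$.

**Diagonal blocks.** Put $y_v=(\Sigma^{1/2}Y\Sigma^{1/2})_{vv}$. Since $\tau$ is constant on pairs,

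$$-\operatorname{diag}|\tau|\preceq(\operatorname{diag}\tau)J\preceq\operatorname{diag}|\tau|.$$

The diagonal blocks thus contribute at most $\sum_v|\tau_v|y_v$.

We bound $y$ by Rumin's argument. Let $P_\gamma$ project onto the modes with $w(k)>\gamma$. By (19), $\|(I-P_\gamma)\Sigma^{1/2}e_v\|^2\le A\gamma$ for a constant $A$. The triangle inequality gives

$$\|Y^{1/2}P_\gamma\Sigma^{1/2}e_v\|\ge\big(\sqrt{y_v}-\sqrt{A\gamma}\big)_+.$$

The squares of the left side sum to at most $(\max S)\operatorname{tr}YP_\gamma$, and $\int_0^\infty\operatorname{tr}YP_\gamma\,d\gamma=\mathcal K$. Integrating gives

$$(\max S)\,\mathcal K\ge\frac1{6A}\sum_vy_v^2.$$

It follows that

$$\sum_v|\tau_v|y_v\le\frac\delta{1+\delta}\mathcal K+C_\delta\|\tau\|^2. \tag{22}$$

**Combining the bounds.** The multiples of $\mathcal K$ in (20)–(22) cancel. Insert the resulting bound on (17), together with (16), into (15). By (5), the constant term is

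$$\operatorname{tr}\Sigma-n(\theta^2p+\mu\rho)-\operatorname{tr}F(\Sigma)=n\mathcal R_0+o(n).$$

With $q(\lambda)=(1-\theta/\sqrt\lambda)\mathbf 1\{\lambda>E\}$, the term linear in $V$ is

$$\operatorname{tr}(I-q(\Sigma))V=-b_n\sum_v\tau_v,\qquad b_n=\frac1n\sum_k\epsilon_kS(k)\big(1-q(S(k))\big).$$

Both parity classes equidistribute, so $b_n\to0$. The linear term has absolute value at most $\|\tau\|^2+nb_n^2/4$. Using $|\hat\tau|^2\le4|\hat t|^2$ now proves (9). □

### A.5 Proof of Lemma 5

**One dimension.** Put $k_0=\pi\rho$ and fix a small $a>0$. If either $k$ or $k+\omega$ is at distance at least $a$ from $\{\pm k_0\}$, the integrand in (8) is bounded by a constant depending on $a$.

If both points lie near the same edge, the integration interval has length at most $|\omega|$ and the denominator is at least $c|\omega|$. This contribution is also bounded.

The remaining cases are

$$k=\pm(k_0-y),\qquad k+\omega\equiv\mp(k_0+y'),\qquad 0\le y,y'<a.$$

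Here $|y-y'|=\gamma$, where $\gamma=\operatorname{dist}(\omega,\mp2k_0)$. Put $y''=\min(y,y')$. As $a\downarrow0$, the numerator is at most $(1+o(1))E^2$. The denominator is at least

$$\max\{\Delta,\ (1-o(1))|S'(k_0)|(2y''+\gamma)\}.$$

For $a$ small enough, integration against $dy''/(2\pi)$ bounds each case by

$$C_\delta+\frac{(1+\delta)E^2}{4\pi|S'(k_0)|}\log_+\frac1{\max\{\Delta,\gamma\}}.$$

For small $a$, both signs can occur at the same $\omega$ only if $k_0=\pi/2$. This accounts for $m$ and proves (10).

**Higher dimension.** The body $\Omega$ is centrally symmetric. Let $\psi=\|\cdot\|_\Omega^2-1$, where $\|\cdot\|_\Omega$ is its gauge. Away from zero, the Hessian of $\psi$ is continuous, homogeneous of degree zero, and positive definite by curvature. Thus $\psi$ is even and strongly convex, with Lipschitz gradient.

Condition (B) and compactness give $|S-E|\ge c|\psi|$ on $[-\pi,\pi]^d$. Each $\omega$ has at most $2^d$ relevant lifts $\xi\in(-2\pi,2\pi)^d$. It therefore suffices to bound, uniformly in $\xi\ne0$,

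$$I(\xi)=\int_{\psi(k)<0\le\psi(k+\xi)}\frac{dk}{g(k)}=\int_0^\infty\frac{W(\gamma)}{\gamma^2}\,d\gamma.$$

Here $g(k)=\psi(k+\xi)-\psi(k)$, and $W(\gamma)$ is the volume of the part of the integration region where $g\le\gamma$.

Write $k=(k_1,y)$ with the first axis along $\xi$. On each line, $\partial_1g\ge c|\xi|$, so $g$ has a unique zero $k_*(y)$. Define

$$M(y)=\psi(k_*(y),y)=\min_{k_1}\max\{\psi(k),\psi(k+\xi)\}.$$

The second expression shows that $M$ is even and strongly convex, uniformly in $\xi$, and that $M(0)=\psi(\xi/2)$.

A point counted by $W(\gamma)$ satisfies

$$|\psi(k)|\le\gamma,\qquad 0<k_1-k_*(y)\le C\gamma/|\xi|.$$

Rolle's theorem gives $|\partial_1\psi(k_*(y),y)|\le C|\xi|$. Taylor's inequality then yields $|M(y)|\le C(\gamma+\gamma^2/|\xi|^2)$. Also, convexity of $\Omega$ confines the integration region on each line to length at most $|\xi|$. For a fixed radius $R$ containing $\Omega$, it follows that

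$$W(\gamma)\le C\min\Big\{|\xi|,\frac\gamma{|\xi|}\Big\}\operatorname{vol}\Big\{|y|\le R:\ |M(y)|\le C\Big(\gamma+\frac{\gamma^2}{|\xi|^2}\Big)\Big\}. \tag{23}$$

Along each ray from zero, strong convexity bounds the length of $\{|M|\le b\}$ by $C\sqrt b$. Polar coordinates give the same bound for the volume within $|y|\le R$.

Choose $\xi_0>0$ so that $M(0)\le-1/2$ whenever $|\xi|\le\xi_0$. In that case, convexity makes the radial slope at least $1/(4R)$ wherever $M\ge-1/4$ and $|y|\le R$. The volume bound then improves to $Cb$.

For $|\xi|\le\xi_0$, (23) now gives $W(\gamma)\le C\min\{\gamma^2/|\xi|,|\xi|\}$. Splitting the integral at $\gamma=|\xi|$ proves $I(\xi)\le C$. For $|\xi|>\xi_0$, it gives $W(\gamma)\le C\min\{\gamma^{3/2},1\}$, and again $I(\xi)\le C$. □

### A.6 Proof of Theorem 3

**The equivariant value.** Equivariant encoders have constant $t$, and $\chi_\Delta(0)=0$. For large $\sigma$, apply (9), let $n\to\infty$, and then let $\Delta\downarrow0$. Together with (11), this proves $D_{\rm inv}/n\to\mathcal R_0$.

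**The lower bound.** Apply Lemma 8 with $t_0=0$, $b=E$, and $k_0=\pi\rho$, using both parities. Then

$$\liminf_nc_n\ge h^2\big[(1-\delta)\Lambda\log(1/h)-\sigma^2-C_\delta\big].$$

Choose $h$ so that the bracket equals one. This gives

$$\liminf_nc_n\ge\exp\Big\{-\frac{2(\sigma^2+C_\delta+1)}{(1-\delta)\Lambda}\Big\}.$$

**The upper bound.** By (10), every bracket in (9) is at least

$$\sigma^2-C'_\delta-(1+\delta)^2\Lambda\log(1/\Delta)$$

for a suitable constant $C'_\delta$. Choose $\Delta$ to make this zero. Then

$$\limsup_nc_n\le C_\delta\exp\Big\{-\frac{2(\sigma^2-C'_\delta)}{(1+\delta)^2\Lambda}\Big\}.$$

Letting $\sigma\to\infty$ and then $\delta\downarrow0$ proves (6).

**Concentration.** Now take $\Delta=\exp\{-(1+\delta)\sigma^2/\Lambda\}$. By (6), $C_\delta\Delta^2<\liminf_nc_n$ for large $\sigma$. For an optimal encoder and large $n$, the sum in (9) must therefore be negative. In particular, $t\ne0$.

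For large $\sigma$, (10) bounds every bracket below by $-8\delta\sigma^2$. At distance greater than $\gamma$ from $\{\pm2\pi\rho\}$, each bracket is at least $\sigma^2/2$. Those frequencies consequently carry at most $16\delta\|t\|^2$ of the squared norm. Since $\delta$ is arbitrary, (7) follows. □

### A.7 Proof of Theorem 6

Fix $\delta=1/2$ and set

$$\sigma_0^2=C_{1/2}+6\kappa\sup_{\Delta,\omega}\chi_\Delta(\omega),$$

with $C_{1/2}$ from Proposition 4. This is finite by Lemma 5. For $\sigma\ge\sigma_0$, all brackets in (9) are nonnegative. Thus

$$\liminf_nD_{\rm free}/n\ge\mathcal R_0-C_{1/2}\Delta^2$$

for every $\Delta\in(0,1)$. Let $\Delta\downarrow0$ and use (11) to obtain both limits.

For the last assertion, take a spectrum $S_1$ with a regular, curved passband of measure $\rho<1/2$, such as the Markov field spectrum above. Put $S=1+a(S_1-1)$. The passband is unchanged, and (B) holds for all sufficiently small $a>0$.

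At $a=0$ and $\sigma=0$, the pair code of Anonymous (2026, Theorem 2) has limiting risk per vertex

$$1-\frac{\rho p}{p/2+\rho}.$$

For an equivariant encoder, let $q=\operatorname{tr}Q/n$. Concavity of $s/(1+s)$ gives $q\le\rho p/(\rho+p)$, and positive semidefiniteness gives $|Q_{v\bar v}|\le q$. Its risk per vertex is therefore at least

$$1-\frac q{1-q}\ge1-\frac{\rho p}{(1-\rho)p+\rho}.$$

This exceeds the limiting pair-code risk because $\rho<1/2$.

The feasible set of $Q$ does not depend on $S$. Both the pair code and every equivariant encoder have local weights in $[-1,1]$. For such weights, changing $\Sigma$ from $I$ changes (2) by $O(an)$, uniformly in $Q$. Hence $\liminf_nc_n>0$ at $\sigma=0$ for sufficiently small $a>0$. □
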